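# A Short Proof of the Variational Multinomial Logit Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference for multi-class Gaussian process classification needs the Gaussian expectation of the log of the multinomial logistic function. Chai (2012, Theorem 6) bounded this expectation from below by a closed-form function of a free vector and a free positive definite matrix. The original proof covers a restricted set of parameters first, and then reaches the others through concavity, a matrix quadratic equation and a null-space analysis. We prove the theorem for all parameters at once, by completing one square and applying Jensen's inequality once. The same calculation shows that the slack in the bound is the Kullback-Leibler divergence to an explicit mixture of Gaussians. The properties of the optimal parameters, on which the original proof depends, then follow from moment matching.

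**Keywords:** multinomial logistic, variational bound, Gaussian process, Jensen's inequality, change of measure

## 1. Introduction

The multinomial logit Gaussian process (Williams and Barber, 1998) classifies an input by passing $C$ latent function values through the soft-max. Fitting a Gaussian to its posterior by variational inference requires the expected log-likelihood of each datum, a multi-dimensional integral for which no closed form is available. Chai (2012) replaced this integral with a lower bound that has two variational parameters, a vector $\mathbf b$ and a matrix $S$. That bound, Theorem 6 of his paper, is the central result from which his bounds on the marginal likelihood, his predictive bounds and his sparse approximation are derived.

The theorem allows every $\mathbf b$ and every positive definite $S$. This matters in practice, because $S$ and the posterior covariance $V$ can then be updated separately. It is also what makes the original proof long. That proof begins with an auxiliary Bayesian model whose posterior precision is $S-V^{-1}$, so it is at first confined to $S\succeq V^{-1}$. Removing the restriction takes an analysis of the maximizer of the bound.

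We show that the restriction need never arise. Jensen's inequality can be applied to a positive weight that is not a probability density. With the weight written as a change of measure, both sides of the inequality can be read off directly.

### 1.1 Overview

Section 2 states the model and the theorem; the entire proof is in Section 2.2. The rest of the paper draws consequences and is not needed for the proof. Section 2.3 recovers the bounds on the marginal likelihood, and Section 3 identifies the slack and the stationary points. Section 4 compares the argument with earlier ones, and Section 5 concludes.

### 1.2 Notation

We keep close to the symbols of Chai (2012). The standard basis of $\mathbb R^C$ is $\mathbf e^1,\dots,\mathbf e^C$, the $c$th entry of $\mathbf f$ is $f^c$, and sums over $c$ run from $1$ to $C$. Expectation under a density $q$ is $\langle\cdot\rangle_q$, and $\mathrm{KL}(q\,\|\,p)=\langle\log(q/p)\rangle_q$. The Gaussian density with mean $\mathbf m$ and covariance $V$ is $\mathcal N(\mathbf f\,|\,\mathbf m,V)$. We write $|S|$ for the determinant, and $S\succ0$ (resp. $S\succeq0$) when $S$ is symmetric positive definite (resp. semi-definite).

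## 2. Model and Variational Bounds

We fix the model in Section 2.1, treat a single datum in Section 2.2, and sum over the data in Section 2.3.

### 2.1 Model

A class label is encoded as $\mathbf y\in\{\mathbf e^1,\dots,\mathbf e^C\}$. Its likelihood given the latent values $\mathbf f\in\mathbb R^C$ is

$$p(\mathbf y|\mathbf f)=\frac{\exp \mathbf f^{\mathrm T}\mathbf y}{\sum_c\exp f^c}.$$

Let $q(\mathbf f)=\mathcal N(\mathbf f\,|\,\mathbf m,V)$, with $V\succ0$, be the approximate posterior. The expected log-likelihood is

$$\ell(\mathbf y;q)\overset{\text{def}}{=}\langle\log p(\mathbf y|\mathbf f)\rangle_q=\mathbf m^{\mathrm T}\mathbf y-\Big\langle\log\sum_c\exp f^c\Big\rangle_q. \tag{1}$$

It is finite, because $\log\sum_c\exp f^c$ is within $\log C$ of $\max_c f^c$.

### 2.2 Bound for Expected Log-likelihood

Write $\mathbf u\overset{\text{def}}{=}\mathbf f-\mathbf m$. For $S\succ0$ and $\mathbf a\in\mathbb R^C$, completing the square gives

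$$\mathcal N(\mathbf f\,|\,\mathbf m,S^{-1})\,e^{\mathbf a^{\mathrm T}\mathbf u}=e^{\frac12\mathbf a^{\mathrm T}S^{-1}\mathbf a}\,\mathcal N(\mathbf f\,|\,\mathbf m+S^{-1}\mathbf a,\,S^{-1}). \tag{2}$$

**Theorem 1 (Chai, 2012, Theorem 6)** *For any $\mathbf b\in\mathbb R^C$ and any $C$-by-$C$ matrix $S\succ0$, put*

$$g^c\overset{\text{def}}{=}\exp\Big[m^c+\tfrac12(\mathbf b-\mathbf e^c)^{\mathrm T}S^{-1}(\mathbf b-\mathbf e^c)\Big].$$

*Then*

$$\ell(\mathbf y;q)\;\ge\;h(\mathbf y;q,\mathbf b,S)\overset{\text{def}}{=}\frac C2+\frac12\log|SV|-\frac12\operatorname{tr}SV+\mathbf m^{\mathrm T}\mathbf y-\log\sum_c g^c .$$

**Proof** Consider the positive weight

$$w(\mathbf f)\overset{\text{def}}{=}\frac{\mathcal N(\mathbf f\,|\,\mathbf m,S^{-1})}{\mathcal N(\mathbf f\,|\,\mathbf m,V)}\;e^{-\mathbf b^{\mathrm T}\mathbf u}\sum_c e^{f^c}. \tag{3}$$

In its mean under $q$ the denominator cancels, so (2) with $\mathbf a=\mathbf e^c-\mathbf b$ gives

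$$\langle w\rangle_q=\sum_c e^{m^c}\int\mathcal N(\mathbf f\,|\,\mathbf m,S^{-1})\,e^{(\mathbf e^c-\mathbf b)^{\mathrm T}\mathbf u}\,\mathrm d\mathbf f=\sum_c g^c. \tag{4}$$

Its logarithm is $\frac12\log|SV|+\frac12\mathbf u^{\mathrm T}(V^{-1}-S)\mathbf u-\mathbf b^{\mathrm T}\mathbf u+\log\sum_c e^{f^c}$. Using $\langle\mathbf u\rangle_q=\mathbf 0$, $\langle\mathbf u\mathbf u^{\mathrm T}\rangle_q=V$ and (1),

$$\langle\log w\rangle_q=\frac12\log|SV|+\frac C2-\frac12\operatorname{tr}SV+\mathbf m^{\mathrm T}\mathbf y-\ell(\mathbf y;q). \tag{5}$$

Hence $\ell-h=\log\langle w\rangle_q-\langle\log w\rangle_q$, which is non-negative by Jensen's inequality. ■

**Remark 2** *No relation between $S$ and $V$ has been used. If $S-V^{-1}$ has a negative eigenvalue, then $w$ grows like the exponential of a quadratic in some directions and cannot be normalized to a density. This is harmless, since only the product $qw$ is integrated, and $S\succ0$ suffices for that.*

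### 2.3 Bounds for Marginal Likelihood

In this subsection, $\mathbf y$ and $\mathbf f$ stack the labels $\mathbf y_i$ and latent vectors $\mathbf f_i$ of $n$ data. The prior is $p(\mathbf f)=\mathcal N(\mathbf f\,|\,\mathbf 0,K)$ with $K\succ0$, and the marginal likelihood is $p(\mathbf y)=\int p(\mathbf f)\prod_i p(\mathbf y_i|\mathbf f_i)\,\mathrm d\mathbf f$. The first consequence of Theorem 1 is the inequality in Proposition 8 of Chai (2012).

**Corollary 3** *Let $q$ be a Gaussian density on $\mathbb R^{nC}$, with marginal $q_i$ on $\mathbf f_i$. For all $\mathbf b_i\in\mathbb R^C$ and $S_i\succ0$,*

$$\log p(\mathbf y)\ge-\mathrm{KL}\big(q(\mathbf f)\,\|\,p(\mathbf f)\big)+\sum_{i=1}^n h(\mathbf y_i;q_i,\mathbf b_i,S_i).$$

**Proof** We have $p(\mathbf y)=\langle p(\mathbf f)\prod_i p(\mathbf y_i|\mathbf f_i)/q(\mathbf f)\rangle_q$. Jensen's inequality gives $\log p(\mathbf y)\ge-\mathrm{KL}(q(\mathbf f)\,\|\,p(\mathbf f))+\sum_i\ell(\mathbf y_i;q_i)$. Apply Theorem 1 to each summand. ■

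Particular choices of the parameters give Theorems 9 and 10 of Chai (2012), which do not involve the labels. The substitution is carried out in Appendix A.

**Corollary 4** *For $\sigma^2>0$, let $\lambda=\frac12+\sqrt{\sigma^2/C+1/4}$ and $\beta=\frac{C-1}{2}(2\lambda-2-\log\lambda)$. Then $\beta<\sigma^2/2$, and*

$$\frac1n\log p(\mathbf y)\ge\frac C2+\frac C2\log\sigma^2-\frac1{2n}\log|K|-\frac{\sigma^2}{2n}\operatorname{tr}K^{-1}-\beta-\log C.$$

*If every $\mathbf f_i$ has prior covariance $\sigma^2I$, then $\frac1n\log p(\mathbf y)\ge-\beta-\log C$, even when $K$ is singular.*

## 3. Slack and Optimization of the Bound

We return to a single datum. Let $\bar g^c\overset{\text{def}}{=}g^c/\sum_{c'}g^{c'}$, and let $\bar{\mathbf g}$ be the vector of these proportions. The proof of Theorem 1 contains only one inequality, so its slack can be written exactly.

**Proposition 5** *Define the mixture of Gaussians*

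$$\rho(\mathbf f)\overset{\text{def}}{=}\sum_c\bar g^c\,\mathcal N\big(\mathbf f\,\big|\,\mathbf m+S^{-1}(\mathbf e^c-\mathbf b),\,S^{-1}\big).$$

*Then $\ell(\mathbf y;q)-h(\mathbf y;q,\mathbf b,S)=\mathrm{KL}(q\,\|\,\rho)$. This is strictly positive when $C\ge2$.*

**Proof** Equations 2 to 4 give $qw=\langle w\rangle_q\,\rho$. Therefore $\mathrm{KL}(q\,\|\,\rho)=\log\langle w\rangle_q-\langle\log w\rangle_q=\ell-h$.

If this is zero, then the continuous function $w$ is constant, so $\log\sum_c e^{f^c}$ is a polynomial in $\mathbf f$. Along $\mathbf f=t\mathbf e^1$ it equals $\log(e^t+C-1)$. For $C\ge2$ this is non-constant and has a finite limit as $t\to-\infty$, so it is not a polynomial. ■

Maximizing $h$ over $\mathbf b$ and $S$ is thus the same as fitting $\rho$ to $q$. This explains the properties of the optimum that Chai (2012) obtained by solving a matrix quadratic equation.

**Proposition 6** *The pair $(\mathbf b,S)$ is a stationary point of $h$ if and only if $\rho$ has mean $\mathbf m$ and covariance $V$. At such a point, $\mathbf b=\bar{\mathbf g}$, and $W\overset{\text{def}}{=}S-V^{-1}$ is positive semi-definite with null space spanned by the all-ones vector $\mathbf 1$.*

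**Proof** Let $A\overset{\text{def}}{=}\sum_c\bar g^c(\mathbf e^c-\mathbf b)(\mathbf e^c-\mathbf b)^{\mathrm T}\succeq0$. Differentiating $h$ and comparing with the moments of $\rho$,

$$\frac{\partial h}{\partial\mathbf b}=S^{-1}(\bar{\mathbf g}-\mathbf b)=\langle\mathbf u\rangle_\rho,\qquad 2\,\frac{\partial h}{\partial S}=S^{-1}+S^{-1}AS^{-1}-V=\langle\mathbf u\mathbf u^{\mathrm T}\rangle_\rho-V.$$

This proves the equivalence. At a stationary point, $\mathbf b=\bar{\mathbf g}$ and $V=S^{-1}+S^{-1}AS^{-1}\succeq S^{-1}$, so $W\succeq0$. Moreover $SVW=SVS-S=A$, so $W$ and $A$ have the same null space. Finally, $\mathbf v^{\mathrm T}A\mathbf v=\sum_c\bar g^c(v^c-\bar{\mathbf g}^{\mathrm T}\mathbf v)^2$ vanishes exactly when all entries of $\mathbf v$ are equal. ■

## 4. Related Work

The closest work is Chai (2012), which contains the only earlier proof of the full theorem that we know. Table 1 sets its steps against those of Section 2.2.

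| Step | Chai (2012) | This paper |
|---|---|---|
| Weight | Mixture prior derived by inverting Bayes' rule (Lemma 2, Appendix B.2) | Equation 3 |
| Evaluation | Integrals of products of Gaussians, followed by cancellation (Lemma 5, Appendix B.3) | Equations 4 and 5 |
| Inequality | Jensen | Jensen |
| Singular $S-V^{-1}$ | Continuity argument (Lemma 5) | Not needed |
| Reduction to a maximizer | Joint concavity in $\mathbf b$ and $S$ (Lemma 25) | Not needed |
| $S\succeq V^{-1}$ at the maximizer | Stationarity and a matrix quadratic equation (Theorem 24, Lemmas 27 and 28) | Not needed |
| Admissibility of the optimal $\mathbf b$ | Null-space analysis (Proposition 19, Lemmas 26 and 28) | Not needed |

Table 1: Steps in the two proofs. Numbers in the middle column refer to Chai (2012).

The two proofs share their Jensen step. When $W=S-V^{-1}\succ0$, Chai's mixture prior is proportional to $\mathcal N(\mathbf f\,|\,\mathbf a,W^{-1})/p(\mathbf y|\mathbf f)$, where $\mathbf b=W(\mathbf m-\mathbf a)+\mathbf y$, and this is a constant multiple of our $w$. The simplification comes from two changes. We do not ask the weight to be a density, which removes the last four rows of the table. We also write it with $q$ in the denominator, which reduces its evaluation to (2).

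The devices in (3) are themselves old. Inserting the exponential of a linear function before applying Jensen's inequality appears, for two classes, in Saul et al. (1996, Equations 17–19), who credit Seung (1995). Knowles and Minka (2011) gave the corresponding bound for the soft-max. As Chai notes, theirs is the case of Theorem 1 with $S=V^{-1}$ and $V$ diagonal.

Inserting a ratio of densities is the usual way to prove the change-of-measure inequality $\langle\phi\rangle_q\le\mathrm{KL}(q\,\|\,r)+\log\langle e^\phi\rangle_r$. This inequality is associated with Donsker and Varadhan (1975), and Banerjee (2006) calls it the compression lemma. Our proof does not invoke it, but shows that Theorem 1 is its instance with $r=\mathcal N(\mathbf f\,|\,\mathbf m,S^{-1})$ and $\phi=\log\sum_c e^{f^c}-\mathbf b^{\mathrm T}\mathbf u$. We have not seen this identification, or Proposition 5, stated before.

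More recently, Chu and Raginsky (2025) have bounded expected soft maxima of centered Gaussian processes using the Gibbs variational principle. Their divergences are between distributions on the index set rather than on the latent values, and their bounds are of a different form.

## 5. Conclusion and Discussion

The variational multinomial logit bound, over its whole parameter range, is Jensen's inequality for the weight (3). Each part of $h$ now has a direct meaning. Its first three terms are $-\mathrm{KL}(q\,\|\,\mathcal N(\cdot\,|\,\mathbf m,S^{-1}))$, the price of changing the covariance from $V$ to $S^{-1}$. The vector $\mathbf b$ is a linear tilt, which is free because $\mathbf u$ has mean zero. Concavity of $h$ remains useful for computing the best parameters, but the validity of the bound does not rest on it.

Propositions 5 and 6 also bear on the tightness that Chai (2012) observed in experiments: at the optimum, the slack is the divergence between a Gaussian and a mixture with the same mean and covariance. We have not estimated this divergence quantitatively, and doing so would be a natural next step.

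## Appendix A. Proof of Corollary 4

Let $P=I-\mathbf 1\mathbf 1^{\mathrm T}/C$, an orthogonal projection of rank $C-1$. In Theorem 1 take $\mathbf m=\mathbf 0$, $V=\sigma^2I$, $\mathbf b=\mathbf 1/C$ and $S=\sigma^{-2}(I-P+tP)$ with $t>0$. The eigenvalues of $SV$ are $1$, once, and $t$, $C-1$ times. The vector $\mathbf e^c-\mathbf b=P\mathbf e^c$ has squared length $(C-1)/C$, so $\log g^c=(C-1)\sigma^2/(2Ct)$ for every $c$. Thus

$$h=-\frac{C-1}{2}\,\psi(t)-\log C,\qquad\psi(t)\overset{\text{def}}{=}t-1-\log t+\frac{\sigma^2}{Ct}.$$

Since $t^2\psi'(t)=t^2-t-\sigma^2/C$, the minimum of $\psi$ is at $t=\lambda$, where $\sigma^2/(C\lambda)=\lambda-1$. This choice gives $h=-\beta-\log C$. Also $\psi(\lambda)\le\psi(1)=\sigma^2/C$, so $\beta\le(C-1)\sigma^2/(2C)<\sigma^2/2$.

For the first bound, use these parameters for every datum in Corollary 3, with $q=\mathcal N(\mathbf f\,|\,\mathbf 0,\sigma^2I)$ on $\mathbb R^{nC}$. The divergence is given by

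$$2\,\mathrm{KL}\big(q(\mathbf f)\,\|\,p(\mathbf f)\big)=\sigma^2\operatorname{tr}K^{-1}+\log|K|-nC\log\sigma^2-nC.$$

For the second bound, Jensen's inequality under the prior gives $\log p(\mathbf y)\ge\sum_i\ell\big(\mathbf y_i;\mathcal N(\cdot\,|\,\mathbf 0,\sigma^2I)\big)$, whether or not $K$ is singular. By Theorem 1, each summand is at least $-\beta-\log C$. ■
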